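# THE PRICE OF SMOOTH NOISE IN ADVERSARIAL BANDITS: GAUSSIAN SCALE MIXTURES, ROBUSTNESS, AND PRIVACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Regret bounds for heavy-tailed adversarial bandits are usually worst-case over a moment class. We ask how far they can be improved for one given noise law. Bounded oblivious losses on $K$ actions are observed for $T$ rounds through additive i.i.d. noise and Huber contamination of known level $\beta$. The noise is a known Gaussian scale mixture, such as a Laplace, logistic, Student or symmetric stable law.

For every such law, we prove that without contamination the minimax regret is $O(\sqrt{KT})$ if and only if the variance is finite or the characteristic function has a convergent logarithmic integral. Contamination costs $O(\beta T)$ if and only if that integral converges. Under a regularity condition met by all the laws above, we determine the minimax regret for all $T\ge K\ge2$ and $\beta$, up to constants depending on the law. Cauchy noise gives $\Theta(\sqrt{KT\ln\ln(T/K)})$ for large $T/K$, while heavier stable noise gives $\Theta(\sqrt{KT})$. Under Gaussian noise, the long-run regret per round is $\Theta(\beta\sqrt{\ln(1/\beta)/\ln\ln(1/\beta)})$ for small $\beta$.

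## 1 INTRODUCTION

In adversarial Multi-armed Bandits, a learner repeatedly picks one of $K$ actions, sees only that action's loss, and competes with the best fixed action (Auer et al., 2002).

Our starting point is *Follow-the-Perturbed-Leader for Adversarial Bandits: Heavy Tails, Robustness, and Privacy*, cited below as [FTPL]. For losses with bounded $\alpha$-th moment, $\alpha\in(1,2]$, and contamination level $\beta$, it states the regret bound
$$\widetilde O\big(K^{1-1/\alpha}T^{1/\alpha}+T\beta^{1-1/\alpha}\big).\tag{1}$$
Its matching lower bound uses stationary instances, and its Remark 9 concludes that the adversary adds no difficulty. Its Section 9 treats local privacy by regarding a bounded loss plus Laplace noise as a heavy-tailed loss.

In that application the noise has one known law, whereas the lower bound for (1) varies the shape of the loss distribution across actions and instances. What is the optimal regret for a given noise law, and is the adversary still free? We answer this for Gaussian scale mixtures. The answer depends on the smoothness of the noise density as well as on its tails.

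**Our contributions.** Throughout, the noise is a known Gaussian scale mixture, and constants depend on its law.

**(i)** For regular mixtures (Definition 1), we give an explicit formula for the order of the minimax regret (Theorem 1). The main part is a lower bound against all algorithms.

**(ii)** For all mixtures, we characterize when $O(\sqrt{KT})$ regret is possible (Theorem 2) and when contamination costs only $O(\beta T)$ (Theorem 3). With constant losses both rates are always attainable, so the adversary is strictly harder whenever a criterion fails.

**(iii)** At a fixed privacy level, the Laplace, logistic and Cauchy mechanisms lead to three different orders of minimax regret as a function of $K$, $T$ and $\beta$ (Corollary 1).

## 2 RELATED WORK

**Heavy-tailed and contaminated bandits.** Bubeck et al. (2013) introduced the stochastic problem. Adversarial versions were studied by Huang et al. (2022), [FTPL], Cheng et al. (2024) and Zhao et al. (2025). The last work attains $O(K^{1-1/\alpha}T^{1/\alpha})$ without sign assumptions, and we use its clipping-and-bonus method as a subroutine. In stochastic environments, Zhong et al. (2021) treat symmetric noise without a mean, and Wu et al. (2023) treat contamination and privacy.

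**Linear functionals of mixtures.** The duality between two-point lower bounds and linear estimators goes back to Donoho & Liu (1991), Juditsky & Nemirovski (2009) and Polyanskiy & Wu (2019). Our Lemma 3 is a version of it. Butucea & Comte (2009) study linear functionals in deconvolution over smoothness classes. Our task is to evaluate the dual problem for the mean of a compactly supported mixing law, in both the variance norm and the supremum norm.

**Quasi-analyticity.** Our upper bound uses the convolution of uniform laws familiar from the Denjoy–Carleman theorem (Hörmander, 1983, §1.3). Our lower bound quantifies an idea of Bernstein and Beurling: a function that is very well approximated by analytic functions inherits their rigidity (see Koosis, 1988). For stable noise, our width $W$ has the growth of the Markov–Bernstein factor for the weight $e^{-|x|^\gamma}$ (Nevai & Totik, 1986; Levin & Lubinsky, 1987).

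## 3 PROBLEM SETUP

Let $T\ge K\ge2$ and $\beta\in[0,1]$. An oblivious adversary fixes losses $\mu_{t,i}\in[-1,1]$ and arbitrary laws $Q_{t,i}$. In round $t$ the learner, which may randomize, plays $a_t$ and observes $Y_t$. With probability $1-\beta$, independently of everything else,
$$Y_t=\mu_{t,a_t}+Z_t,$$
where the $Z_t$ are i.i.d. with law $P$. Otherwise $Y_t\sim Q_{t,a_t}$. The learner knows $K,T,\beta$ and $P$. Its regret is
$$R_T=\mathbb E\sum_{t=1}^T\mu_{t,a_t}-\min_i\sum_{t=1}^T\mu_{t,i},$$
and $R_T^*$ denotes the minimax value.

**Assumption 1** (Gaussian Scale Mixture). $P$ is the law of $Z=SG$, where $G$ is standard normal and $S>0$ is independent of $G$.

No moment is assumed. Write $p$ for the density of $Z$, which is even and nonincreasing in $|y|$. The characteristic function $\phi(\omega)=\mathbb Ee^{-S^2\omega^2/2}$ decreases continuously and strictly from $1$ to $0$ on $[0,\infty)$. For $n\ge1$, define $\omega_n>0$ and $\rho_n$ by
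$$\phi(\omega_n)=e^{-n},\qquad \rho_n=n/\omega_n .$$

**Definition 1** (Regularity). The sequence $(\rho_n)$ is *almost increasing* if, for some $a\in(0,1]$, $\rho_k\ge a\rho_n$ whenever $k\ge n$. The law $P$ is *regular* if $(\rho_n)$ is bounded or almost increasing.

For example, $P$ is regular if $\omega^{-1}\ln(1/\phi(\omega))$ is eventually monotone. Positive constants $c,C$, and those hidden in $O,\Theta,\lesssim,\gtrsim,\asymp$, depend only on $P$.

## 4 MAIN RESULTS

Put $\delta=\sqrt{K/T}+\beta$ and define
$$N=\min\{n\ge1:\max(e,\rho_n)^{-n}\le\delta\},\qquad W=1+\sum_{n=1}^N\frac1{\omega_n},$$
$$V(r)=1+\mathbb E\big[Z^2\,\mathbb I\{|Z|\le r\}\big].$$

**Theorem 1** (Minimax Regret). *Under Assumption 1, Algorithm 1 satisfies $R_T\lesssim\sqrt{KT\,V(W)}+\beta TW$. If $P$ is also regular, then for all $T\ge K\ge2$ and $\beta\in[0,1]$,*
$$R_T^*\asymp\sqrt{KT\,V(W)}+\beta TW .$$

Thus the noise behaves as if it were truncated at a width $W$ set by its smoothness. The next result needs no regularity. It concerns the condition
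$$\int_1^\infty\frac{\ln(1/\phi(\omega))}{\omega^2}\,d\omega<\infty.\tag{2}$$

**Theorem 2** (Criterion for $\sqrt{KT}$ Regret). *Let Assumption 1 hold and $\beta=0$. If $\mathbb EZ^2<\infty$ or (2) holds, then $R_T^*\asymp\sqrt{KT}$. Otherwise $R_T^*/\sqrt{KT}\to\infty$ as $T/K\to\infty$.*

The table gives the orders for small $\delta$, with $L=\ln(1/\delta)$ and $d=L/\ln L$. All its laws are regular (Appendix B).

| Noise | $W$ | $V(W)$ |
|---|---|---|
| Laplace; Linnik; stable with index $\gamma<1$ | $1$ | $1$ |
| Student $t_\nu$, $\nu<2$ (Cauchy is $\nu=1$) | $\ln L$ | $(\ln L)^{2-\nu}$ |
| Student $t_2$ | $\ln L$ | $\ln\ln L$ |
| Student $t_\nu$, $\nu>2$; logistic | $\ln L$ | $1$ |
| Stable, $1<\gamma<2$ | $d^{1-1/\gamma}$ | $d^{(\gamma-1)(2-\gamma)/\gamma}$ |
| Gaussian | $\sqrt d$ | $1$ |
| Cauchy plus independent Gaussian | $\sqrt d$ | $\sqrt d$ |

*Remark 1.* Tails do not determine the regret. The Linnik law with $\phi(\omega)=1/(1+|\omega|)$, the Cauchy law, and Cauchy plus Gaussian all have density asymptotic to $1/(\pi y^2)$. For fixed $K$ and $\beta=0$, their minimax regrets have orders
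$$\sqrt T,\qquad\sqrt{T\ln\ln T},\qquad\sqrt T\,(\ln T/\ln\ln T)^{1/4}.$$
Among symmetric stable laws, the regret grows fastest at index $\gamma=\sqrt2$.

**Comparison with the state of the art.** When $\mathbb E|Z|^\alpha<\infty$, our instances lie in the model of [FTPL]. Theorem 1 shows exactly how far (1), and the bound of Zhao et al. (2025), can be improved for each regular law. Standard arguments give the lower bound $\sqrt{KT}+\beta T$ (Auer et al., 2002; Chen et al., 2018). Theorems 2 and 3 identify the mixtures for which each of its terms is loose. Our lower bounds also hold when $P$ or $\beta$ is unknown.

## 5 CHALLENGES FROM SMOOTHNESS AND USEFUL INSIGHTS

A natural way to tame noise is to pass each observation through a bounded function $g$. The loss $x$ is then replaced by $h(x)=\mathbb Eg(x+Z)$. If losses are constant in time, any increasing $h$ preserves the best action. If they vary, the learner must compare sums of losses, so $h$ has to be nearly affine on $[-1,1]$.

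A bounded $h$ must eventually bend away from that line, and smooth noise limits how soon it can. Up to an error $e^{-\Theta(n)}$, the function $h$ is analytic in a strip of width $\rho_n$. Raising its deviation from $e^{-5n}$ to $e^{-n}$ should therefore take a distance of order $\rho_n$. These distances add up to about $W$. Hence $g$ must reach height $W$, which contamination exploits, and it must carry the noise variance up to $W$. Section 7 proves these statements and transfers them to arbitrary algorithms.

## 6 ALGORITHM DESIGN

Let $A=2e^3$. Fix an odd, smooth, compactly supported $\chi_0$ with $\chi_0(x)=x$ on $[-1,1]$. Define $b$ and $k$ by
$$AW\chi_0\Big(\frac{x}{AW}\Big)=\int_0^\infty b(\omega)\sin(\omega x)\,d\omega,\qquad k(\omega)=\prod_{n=1}^N\frac{\sin(A\omega/\omega_n)}{A\omega/\omega_n}.$$
We use $g=g_1+g_2$, where
$$g_1(y)=\int_0^{\omega_N}\frac{b(\omega)k(\omega)}{\phi(\omega)}\sin(\omega y)\,d\omega .$$
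If $\rho_N\le e$, set $g_2=0$. Otherwise let $\mathcal L_i$ be the Lagrange basis polynomials for the nodes $\zeta_i=i\omega_N/N$, $1\le i\le N$, and set
$$g_2(y)=\sum_{i=1}^N\frac{\sin(\zeta_iy)}{\phi(\zeta_i)}\int_{\omega_N}^\infty b(\omega)k(\omega)\mathcal L_i(\omega)\,d\omega .$$
This term recovers the discarded high frequencies by extrapolating from low ones.

Let $D$ be the Bregman divergence of $\psi(w)=-2\sum_i\sqrt{w_i}$.

---
**Algorithm 1** Mirror Descent with Transformed Feedback

1. Set $v=1+\sup_{|x|\le1}\mathbb Eg(x+Z)^2+\beta\|g\|_\infty^2$ and $\eta=1/(4\sqrt{vT})$. Let $w_1$ be uniform.
2. For $t=1,\dots,T$:
   - Play $a_t\sim w_t$ and compute $X_t=g(Y_t)$.
   - With $\theta_{t,i}=\sqrt{w_{t,i}}/(4\eta)$, set $\widehat\ell_{t,i}=\mathbb I\{a_t=i,\ |X_t|\le\theta_{t,i}\}X_t/w_{t,i}-v/\theta_{t,i}$.
   - Let $w_{t+1}$ minimize $\eta\langle w,\widehat\ell_t\rangle+D(w,w_t)$ over the simplex.
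---

*Remark 2.* Step 2 follows Huang et al. (2022) and Zhao et al. (2025). We do not use the upper bounds of [FTPL], because the first inequality in the proof of its Lemma 5 requires nonnegative loss estimates.

## 7 ANALYSIS

The lemmas of this section are proved in Appendix A. We use three elementary facts. With $\tau_n=\sqrt n/\omega_n=\rho_n/\sqrt n$,
$$\omega_n\ge\omega_1\sqrt n,\qquad \mathbb P(S<\tau_n)\le e^{-n/2},\qquad V(ur)\le u^3V(r)\quad(u\ge1).\tag{3}$$
The first follows from Jensen's inequality, which gives $\phi(\omega_1\sqrt n)\ge\phi(\omega_1)^n$. The second follows from $e^{-n}=\phi(\omega_n)\ge e^{-n/2}\mathbb P(S<\tau_n)$. The third follows from $p(uy)\le p(y)$.

### 7.1 BOUNDING THE REGRET FROM ABOVE

**Lemma 1** (Transformation). *The function $g$ of Section 6 has $\|g\|_\infty\lesssim W$. For $|x|\le1$, it satisfies $|\mathbb Eg(x+Z)-x|\lesssim\delta$ and $\mathbb Eg(x+Z)^2\lesssim V(W)$.*

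**Lemma 2** (Base Learner). *Run Algorithm 1 with any bounded $g$, and let $m_{t,i}$ be the mean of $X_t$ given $a_t=i$. For every action $i$, $\mathbb E\sum_t(m_{t,a_t}-m_{t,i})\le12\sqrt{KTv}$.*

By Lemma 1, $|m_{t,i}-\mu_{t,i}|\lesssim\delta+\beta W$ and $v\lesssim V(W)+\beta W^2$. Lemma 2 then gives
$$R_T\lesssim\sqrt{KT\,V(W)}+W\sqrt{KT\beta}+\beta TW .$$
The middle term is at most $WK+\beta TW$. Moreover, $W\lesssim N\le1+\ln\sqrt{T/K}\le\sqrt{T/K}$, so $WK\lesssim\sqrt{KT}$. This proves the upper bound of Theorem 1.

### 7.2 BOUNDING THE REGRET FROM BELOW

Now let $g$ be any real function with $\|g\|:=(\mathbb Eg(Z)^2)^{1/2}<\infty$. Let $U$ be an independent uniform variable on $[-\frac12,\frac12]$, and put
$$H_g(x)=\mathbb Eg(x+U+Z),\qquad\operatorname{bias}(g)=\sup_{|x|\le1/2}|H_g(x)-x| .$$
Averaging over $U$ makes $H_g$ finite even when $p$ is unbounded (Lemma 7).

**Lemma 3** (Duality). *Always $R_T^*\gtrsim\sqrt{KT}+\beta T$. Moreover, let $M>0$.*

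*(a) If no $g$ has $\|g\|\le M$ and $\operatorname{bias}(g)\le M\delta$, then $R_T^*\ge M\sqrt{KT}/32$.*

*(b) If no $g$ has $\|g\|_\infty\le M$ and $\operatorname{bias}(g)\le M\delta$, then $R_T^*\ge M\beta T/8$.*

Set $\lambda_n=\rho_n$ if $(\rho_n)$ is almost increasing, and $\lambda_n=\min(\rho_n,1)$ otherwise. Define
$$\Lambda=\sum_{1\le n<N}\lambda_n/n .$$

**Lemma 4** (Linearity Propagates). *There are $c_0\in(0,1]$ and $\Lambda_0$, depending only on $P$, with the following property. If $\Lambda\ge\Lambda_0$, $\|g\|\le\Lambda$ and $\operatorname{bias}(g)\le\Lambda\delta$, then $|H_g(x)-x|\le1$ for all $|x|\le c_0\Lambda$.*

**Lemma 5** (Linearity Costs Variance). *There is an absolute constant $C_2\ge1$ such that, if $|H_g(x)-x|\le1$ on $[0,r]$, then $V(r)\le C_2(1+\|g\|^2)$.*

**Proposition 1.** *Under Assumption 1, $R_T^*\gtrsim\sqrt{KT\,V(1+\Lambda)}+\beta T(1+\Lambda)$.*

*Proof.* For bounded $\Lambda$ this is the first claim of Lemma 3. So assume $\Lambda\ge\Lambda_0$ and $r:=c_0\Lambda\ge4$.

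Take $M=r/2$. A function as in Lemma 3(b) would meet the hypotheses of Lemma 4. That would give $r/2\ge H_g(r)\ge r-1$, which is false. Hence $R_T^*\gtrsim\beta Tr$.

If $V(r)\le2C_2$, we already have $R_T^*\gtrsim\sqrt{KT\,V(r)}$. Otherwise take $M^2=V(r)/(2C_2)\le\Lambda^2$. By Lemmas 4 and 5, a function as in Lemma 3(a) would give $V(r)\le C_2+V(r)/2<V(r)$. So again $R_T^*\gtrsim\sqrt{KT\,V(r)}$. Finally, $V(r)\gtrsim V(1+\Lambda)$ by (3). ∎

*Proof of the lower bound in Theorem 1.* Regularity gives $\lambda_n\asymp\rho_n$, so $1+\Lambda\asymp W$. Apply Proposition 1 and (3). ∎

*Proof of Theorem 2.* We have $\sum_n1/\omega_n=\int_0^\infty\lfloor\ln(1/\phi(\omega))\rfloor\,\omega^{-2}d\omega$. So (2) is equivalent to $\sum_n1/\omega_n<\infty$. If (2) holds, $W$ is bounded. If $\mathbb EZ^2<\infty$, then $V$ is bounded. In either case the upper bound is $O(\sqrt{KT})$, which Lemma 3 matches.

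If (2) fails, Cauchy condensation gives $\sum_j\rho_{2^j}=\infty$, and hence $\sum_j\min(\rho_{2^j},1)=\infty$. Since $\lambda_n/n$ is nonincreasing, condensation also gives $\sum_n\lambda_n/n=\infty$. As $N\to\infty$ when $\delta\to0$, we obtain
$$\Lambda\to\infty\quad\text{as }\delta\to0.\tag{4}$$
If also $\mathbb EZ^2=\infty$, then $V(1+\Lambda)\to\infty$, and Proposition 1 finishes the proof. ∎

## 8 ADVERSARIAL BANDITS WITH HUBER CONTAMINATION

With contamination, finite variance no longer removes the cost of smoothness.

**Theorem 3** (Criterion for Linear Contamination Cost). *Let Assumption 1 hold.*

*(a) If (2) holds, then $R_T^*\asymp\sqrt{KT}+\beta T$.*

*(b) If (2) fails, then $R_T^*/(\beta T)\to\infty$ as $\delta\to0$ with $\beta>0$.*

*(c) In both cases, regret $O(\sqrt{KT}+\beta T)$ is attainable on instances where $\mu_{t,i}$ does not depend on $t$.*

*Proof.* In (a), $W$ is bounded, so Theorem 1 and Lemma 3 apply. Part (b) follows from Proposition 1 and (4).

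For (c), run Algorithm 1 with $g(y)=\sin(y)/\phi(1)$. Then $v\lesssim1$ and $|m_{t,i}-\sin\mu_i|\lesssim\beta$. For an optimal action $i^*$, we have $\mu_i-\mu_{i^*}\le(\sin\mu_i-\sin\mu_{i^*})/\cos1$. Now apply Lemma 2. ∎

*Remark 3.* For regular $P$ and $T\ge K/\beta^2$, Theorem 1 reads $R_T^*\asymp\beta TW$. For Gaussian noise and small $\beta$, this is
$$R_T^*\asymp\beta T\sqrt{\frac{\ln(1/\beta)}{\ln\ln(1/\beta)}},$$
compared with $O(\beta T)$ for constant losses. So the equivalence in Remark 9 of [FTPL], which concerns a whole moment class, fails for individual laws. Our hard instances draw each action's losses i.i.d. over time, so the lower bounds also hold for random bounded losses observed through this noise.

## 9 ADVERSARIAL BANDITS WITH LOCAL DIFFERENTIAL PRIVACY

The standard Laplace, logistic and Cauchy densities have $1$-Lipschitz logarithms. At scale $2/\varepsilon$, each therefore gives an $\varepsilon$-differentially private additive mechanism for losses in $[-1,1]$. Suppose contamination acts on the privatized reports. Theorem 1 and the table yield the following.

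**Corollary 1.** *Fix $\varepsilon>0$. For small $\delta=\sqrt{K/T}+\beta$, and up to constants depending on $\varepsilon$, the minimax regret is:*

- *$\sqrt{KT}+\beta T$ under the Laplace mechanism;*
- *$\sqrt{KT}+\beta T\ln\ln(1/\delta)$ under the logistic mechanism;*
- *$\sqrt{KT\ln\ln(1/\delta)}+\beta T\ln\ln(1/\delta)$ under the Cauchy mechanism.*

Theorem 1 also covers the symmetric stable mechanisms of Zawacki & Abed (2023). These lower bounds concern a prescribed mechanism. They do not restrict a learner that may choose its own.

## 10 CONCLUSION

For known Gaussian scale mixtures, a logarithmic integral and the variance decide whether the classical regret rates survive an adversary. For regular mixtures, the single width $W$ determines the order of the minimax regret. We have not determined the exact order for irregular mixtures, or how the constants depend on the noise scale.

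## REFERENCES

- [FTPL] Follow-the-perturbed-leader for adversarial bandits: heavy tails, robustness, and privacy. OpenReview jeMZi2Z9xe.
- D. Andrews, C. Mallows. Scale mixtures of normal distributions. *JRSS B*, 1974.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- S. Bubeck, N. Cesa-Bianchi, G. Lugosi. Bandits with heavy tail. *IEEE Trans. Inf. Theory*, 2013.
- C. Butucea, F. Comte. Adaptive estimation of linear functionals in the convolution model and applications. *Bernoulli*, 2009.
- M. Chen, C. Gao, Z. Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.*, 2018.
- D. Cheng, X. Zhou, B. Ji. Taming heavy-tailed losses in adversarial bandits and the best-of-both-worlds setting. *NeurIPS*, 2024.
- D. Donoho, R. Liu. Geometrizing rates of convergence, II. *Ann. Statist.*, 1991.
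- L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.
- J. Huang, Y. Dai, L. Huang. Adaptive best-of-both-worlds algorithm for heavy-tailed multi-armed bandits. *ICML*, 2022.
- A. Juditsky, A. Nemirovski. Nonparametric estimation by convex programming. *Ann. Statist.*, 2009.
- P. Koosis. *The Logarithmic Integral I*. Cambridge, 1988.
- T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge, 2020.
- A. Levin, D. Lubinsky. Canonical products and the weights $\exp(-|x|^\alpha)$, $\alpha>1$, with applications. *J. Approx. Theory*, 1987.
- P. Nevai, V. Totik. Weighted polynomial inequalities. *Constr. Approx.*, 1986.
- Y. Polyanskiy, Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.
- M. West. On scale mixtures of normal distributions. *Biometrika*, 1987.
- Y. Wu, X. Zhou, Y. Tao, D. Wang. On private and robust bandits. arXiv:2302.02526, 2023.
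- C. Zawacki, E. Abed. The symmetric alpha-stable privacy mechanism. arXiv:2311.17789, 2023.
- C. Zhao, S. Ito, S. Li. Heavy-tailed linear bandits: adversarial robustness, best-of-both-worlds, and beyond. arXiv:2508.13679, 2025.
- H. Zhong, J. Huang, L. Yang, L. Wang. Breaking the moments condition barrier: no-regret algorithm for bandits with super heavy-tailed payoffs. *NeurIPS*, 2021.

# Appendix

## A OMITTED DETAILS IN SECTION 7

These proofs use the interpolation and Gaussian estimates of Appendix C.

### A.1 PROOF OF LEMMA 1

By scaling, $b(\omega)=(AW)^2b_0(AW\omega)$ for a fixed Schwartz function $b_0$. Hence
$$\int|b|\lesssim W,\qquad\int\omega|b|\lesssim1,\qquad\int b^2\lesssim W^3 .$$
The function $k$ is the characteristic function of a sum $Y$ of independent uniform variables on $[-A/\omega_n,A/\omega_n]$, $n\le N$. For $|x|\le1$ we have $|x+Y|\le AW$, so
$$x=\mathbb E\Big[AW\chi_0\Big(\frac{x+Y}{AW}\Big)\Big]=\int_0^\infty b(\omega)k(\omega)\sin(\omega x)\,d\omega.\tag{5}$$

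Put $\omega_0=0$. On $[\omega_n,\omega_{n+1}]$ with $0\le n<N$, we have $|k|\le A^{-n}\le e\phi$. For $\omega\ge\omega_N$, we have $|k(\omega)|\le(\omega_N/(A\omega))^N$.

It follows that $|g_1(y)|\lesssim\min(|y|,W)$. Plancherel's theorem gives $\int g_1^2\,dy\lesssim W^3$. Since $p$ is nonincreasing in $|y|$, for $|x|\le1$,
$$\mathbb Eg_1(x+Z)^2\lesssim\mathbb E\big[(1+|Z|)^2\mathbb I\{|Z|\le W\}\big]+W^3p(W)\lesssim V(W).$$

For the bias, note that $\mathbb E\sin(\omega(x+Z))=\phi(\omega)\sin(\omega x)$. So $\mathbb Eg_1(x+Z)$ is the part of (5) over $[0,\omega_N]$. Recall also that $W\lesssim N$.

If $\rho_N\le e$, the remaining part of (5) has modulus at most $CWA^{-N}\lesssim e^{-N}\le\delta$.

If $\rho_N>e$, apply Lemma 6 to $\zeta\mapsto\sin(\zeta x)$ with $I=[0,\omega_N]$ and $I'=[0,\omega]$. Its first bound and $\phi(\zeta_i)\ge e^{-N}$ give
$$\|g_2\|_\infty\lesssim W(2e^2/A)^N=We^{-N}\lesssim1 .$$
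So $g_2$ preserves the supremum and second-moment bounds. The second bound of Lemma 6 gives
$$|\mathbb Eg(x+Z)-x|\lesssim W\frac{(\omega_N/A)^N}{N!}\le W\Big(\frac e{A\rho_N}\Big)^N\lesssim\rho_N^{-N}\le\delta.\qquad∎$$

### A.2 PROOF OF LEMMA 2

Put $u_{t,j}=\eta\sqrt{w_{t,j}}\,\widehat\ell_{t,j}$. Then $u_{t,j}\ge-\frac14-4\eta^2v\ge-\frac12$. The unconstrained mirror step is therefore well defined and equals $\widetilde w_{t+1,j}=w_{t,j}(1+u_{t,j})^{-2}$. Direct calculation gives
$$D(w_t,\widetilde w_{t+1})=\sum_j\frac{\sqrt{w_{t,j}}\,u_{t,j}^2}{1+u_{t,j}}\le2\eta^2\sum_jw_{t,j}^{3/2}\widehat\ell_{t,j}^{\,2}.$$
The mirror descent inequality (Lattimore & Szepesvári, 2020, Theorem 28.4) states that
$$\eta\sum_t\langle w_t-e_i,\widehat\ell_t\rangle\le D(e_i,w_1)+\sum_tD(w_t,\widetilde w_{t+1}).$$
Here $D(e_i,w_1)\le2\sqrt K$.

Condition on the past. Under each action, $X_t$ has second moment at most $v$, so discarding values above $\theta_{t,j}$ in modulus changes its mean by at most $v/\theta_{t,j}$. Thus
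$$m_{t,j}-2v/\theta_{t,j}\le\mathbb E\widehat\ell_{t,j}\le m_{t,j},\qquad\mathbb E\widehat\ell_{t,j}^{\,2}\le4v/w_{t,j}.$$
Using $\sum_j\sqrt{w_{t,j}}\le\sqrt K$, the regret in the means $m_{t,j}$ is at most
$$2\sqrt K/\eta+8\eta vT\sqrt K+8\eta vT\sqrt K=12\sqrt{KTv}.\qquad∎$$

### A.3 PROOF OF LEMMA 3

**From two priors to regret.** Let $\nu_0,\nu_1$ be laws on $[-1,1]$, where the mean of $\nu_0$ exceeds that of $\nu_1$ by $\Delta$. Put $f_j=\nu_j*p$. We claim that $R_T^*\ge T\Delta/4$ if
$$\mathrm{KL}(f_0\|f_1)\le K/(8T)\qquad\text{or}\qquad\mathrm{TV}(f_0,f_1)\le\beta.\tag{6}$$

In environment $i$, draw all losses independently in advance, from $\nu_1$ for action $i$ and from $\nu_0$ for the others. Environment $0$ uses $\nu_0$ throughout.

Under the KL condition, let each $Q_{t,j}$ equal the clean observation law. Under the TV condition with $\beta>0$, write $u=\mathrm{TV}(f_0,f_1)$. As in Chen et al. (2018), contaminate an action of type $j$ with the density $q_j$ given by
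$$\beta q_j=(1-\beta)(f_{1-j}-f_j)_++(\beta-(1-\beta)u)\,p .$$
Then $(1-\beta)f_j+\beta q_j$ does not depend on $j$. In both cases the observation laws of the two types have KL divergence at most $K/(8T)$.

Let $T_i$ count the plays of action $i$. The chain rule and Pinsker's inequality give $\mathbb E_iT_i\le\mathbb E_0T_i+T\sqrt{K\,\mathbb E_0T_i/(16T)}$. Averaging over $i$ yields
$$\frac1K\sum_i\mathbb E_iT_i\le\frac TK+\frac T4\le\frac{3T}4.$$
The expected regret in environment $i$ is at least $\Delta(T-\mathbb E_iT_i)$. So some fixed loss table has regret at least $T\Delta/4$, proving the claim.

**The baseline.** Let $\nu_0$ be uniform on $\{\pm1\}$, and let $\nu_1$ give mass $\frac12-u$ to $1$ and the rest to $-1$. Then $\Delta=2u$ and $\mathrm{TV}(\nu_0,\nu_1)=u$. For $u\le\frac14$, also $\mathrm{KL}(\nu_0\|\nu_1)\le4u^2$. Convolution does not increase these divergences. Taking $u=\sqrt{K/T}/6$ and $u=\beta/2$ gives $R_T^*\gtrsim\sqrt{KT}+\beta T$.

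**Constructing the priors.** For (a), let $q=2$ and $\epsilon=M\sqrt{K/T}/4$. For (b), assume $\beta>0$ and let $q=1$ and $\epsilon=M\beta$. In both cases $\epsilon\le M\delta$.

Let $\mathcal G$ be the ball of radius $M$ in the dual of $L^q(P)$. It is weak-* compact. Each map $g\mapsto H_g(x)$ is weak-* continuous, by Lemma 7 when $q=2$. No $g\in\mathcal G$ has bias at most $\epsilon$. By compactness, there are $x_1,\dots,x_m\in[-\frac12,\frac12]$ such that the compact convex set
$$\{(x_i-H_g(x_i))_{i\le m}:g\in\mathcal G\}$$
misses $[-\epsilon,\epsilon]^m$. Separation gives $\sigma\in\mathbb R^m$ with $\|\sigma\|_1=1$ and $\sum_i\sigma_i(x_i-H_g(x_i))\ge\epsilon$ on $\mathcal G$.

Let $\xi=\sum_i\sigma_i\operatorname{Law}(x_i+U)$, a signed measure on $[-1,1]$. For a signed measure $\pi$, write $[\pi]=\|(\pi*p)/p\|_{L^q(P)}$. Optimizing over $g$ shows that
$$\bar x:=\int x\,d\xi\ge\epsilon+M[\xi].$$
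Define $\xi'=(\epsilon/\bar x)(\xi-\xi(\mathbb R)\delta_0)$, where $\delta_0$ is the point mass at zero. We have $|\xi(\mathbb R)|\le[\xi]$ and $[\delta_0]=1$, so $[\xi']\le2\epsilon/M$. The first moment of $\xi'$ is $\epsilon$, and its Jordan parts $\xi'_\pm$ have a common mass $z\le1$. Set
$$\nu_0=\tfrac12\xi'_++(1-\tfrac z2)\delta_0,\qquad\nu_1=\tfrac12\xi'_-+(1-\tfrac z2)\delta_0 .$$
Then $\Delta=\epsilon/2$, $[\nu_0-\nu_1]\le\epsilon/M$ and $f_1\ge p/2$.

In (a), $\mathrm{KL}(f_0\|f_1)\le\chi^2(f_0\|f_1)\le2(\epsilon/M)^2=K/(8T)$. In (b), $\mathrm{TV}(f_0,f_1)\le\beta/2$. So (6) holds and $R_T^*\ge T\epsilon/8$. ∎

### A.4 PROOF OF LEMMA 4

Write $H=H_g$ and $f(x)=H(x)-x$. We choose a small $\kappa\le1/200$ depending on $P$, and then take $\Lambda_0$ large. If $(\rho_n)$ is almost increasing with constant $a$, we also require $\kappa\le a^2/50$.

**Step 1: analytic approximation.** Let $A_s(x)=\mathbb E|g(x+U+sG)|$ and $\bar r=1+53\kappa\Lambda$. By Lemma 7 there is $C_1$, depending on $P$ but not on $\kappa$, such that for large $\Lambda$,
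$$B:=\exp(C_1\kappa^2\Lambda^2)\ge\max\Big\{e^2,\ \Lambda,\ \sup_{|x|\le\bar r}\big(\mathbb EA_S(x)^2\big)^{1/2}\Big\}.$$
Let $p_s$ be the $N(0,s^2)$ density, and set $h_s(z)=\mathbb E\int g(y)p_s(y-U-z)\,dy$. The Gaussian formula gives
$$|h_s(x+iu)|\le e^{u^2/(2s^2)}A_s(x).\tag{7}$$
Define $H_n(z)=\mathbb E[\mathbb I\{S\ge\tau_n\}h_S(z)]$. Its integrand is entire, and the integral of the modulus is locally bounded, so $H_n$ is entire. For $|x|\le\bar r$, (3), (7) and Cauchy–Schwarz give
$$|H(x)-H_n(x)|\le Be^{-n/4},\qquad|H_n(x+iu)|\le B\exp\Big(\frac{nu^2}{2\rho_n^2}\Big).\tag{8}$$

**Step 2: the scales.** Let $j_0$ be the least integer with $5^{j_0-2}\ge\ln B$. Then $j_0\ge3$ and $5^{j_0}<125\ln B$. By (3),
$$\sum_{n<5^{j_0}}\frac{\lambda_n}n\le\frac{2\sqrt{125C_1}}{\omega_1}\,\kappa\Lambda\le\frac\Lambda2$$
when $\kappa$ is small enough. Hence the largest $J$ with $5^J<N$ satisfies $J\ge j_0$.

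For $j_0\le j\le J$, put $\Delta_j=\kappa\lambda_{5^j}$, and let $\Delta=\max_j\Delta_j$. Since $\lambda_n/n$ is nonincreasing,
$$\frac14\sum_{5^j\le n<5^{j+1}}\frac{\lambda_n}n\le\lambda_{5^j}\le\frac54\sum_{5^{j-1}<n\le5^j}\frac{\lambda_n}n,\qquad\lambda_{5^j}\le\Lambda .$$
Therefore $\Delta\le\kappa\Lambda$ and $\kappa\Lambda/8\le\sum_j\Delta_j\le\frac54\kappa\Lambda$.

Set $r_{J+1}=\max(\frac12,\Delta)$ and $r_j=r_{j+1}+\Delta_j$. Note that $r_{j_0}+50\Delta\le\bar r$, so all discs used below lie in $|\operatorname{Re}z|\le\bar r$. We prove by downward induction, for $j=J+1,\dots,j_0$, that
$$|f(x)|\le B\exp(-5^{j-2})\qquad\text{for }|x|\le r_j.\tag{9}$$
At $j=j_0$ the right side is at most $1$. This proves the lemma with $c_0=\kappa/8$.

**Step 3: the base case.** Let $n=5^J$ and $m=n/5$. Since $n<N$, the definition of $N$ gives
$$|f|\le\Lambda\delta\le B\max(e,\rho_n)^{-5m}\quad\text{on }[-\tfrac12,\tfrac12].\tag{10}$$
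If $\Delta\le\frac12$, this proves (9) for $j=J+1$.

Suppose $\Delta>\frac12$. Then some $\lambda_k$ exceeds $1$, so we are in the almost increasing case, and $\Delta\le\kappa\rho_n/a$. Put $t=25\Delta$. Then $t\le a\rho_n/2\le\rho_k/2$ for every $k\ge n$. For such $k$,
$$\mathbb P(t^2/S^2>k/4)\le\mathbb P(S<\tau_k)\le e^{-k/2}.$$
Consequently,
$$\mathbb Ee^{t^2/S^2}\le e^{n/4}+\sum_{k\ge n}e^{(k+1)/4-k/2}\le e^{n/4}+5\le e^{2m}.$$
By (7) and Cauchy–Schwarz, $H$ itself is analytic on $\{|\operatorname{Re}z|<\bar r,\ |\operatorname{Im}z|<t\}$ and bounded there by $Be^m$. As $m\ge2$, Cauchy's estimate gives $|f^{(m)}|/m!\le Be^m(25\Delta)^{-m}$ on $[-\Delta,\Delta]$.

Apply Lemma 6 with $I=[0,\frac12]$ and $I'=[0,\Delta]$. Using (10) and $4e\Delta\le\rho_n$, we obtain on $I'$
$$|f|\le(4e\Delta)^mB\max(e,\rho_n)^{-5m}+B(e/25)^m\le B(e^{-4m}+e^{-2m})\le Be^{-m}.$$
The same argument applies on $[-\Delta,0]$.

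**Step 4: the induction.** Assume (9) for $j+1$. Let $n=5^j$, $m=n/25\ge5$ and $F(x)=H_n(x)-x$. Take
$$I=[r_{j+1}-\Delta_j,\ r_{j+1}],\qquad I'=[r_{j+1}-\Delta_j,\ r_j].$$
Since $\Delta_j\le r_{j+1}$, the induction hypothesis and (8) give $|F|\le2Be^{-5m}$ on $I$.

For $|u|\le50\Delta_j\le\rho_n/4$, (8) gives $|H_n(x+iu)|\le Be^m$. Hence $|F^{(m)}|/m!\le Be^m(50\Delta_j)^{-m}$ on $I'$. Lemma 6 and (8) now show that on $I'$,
$$|f|\le2B(4e)^me^{-5m}+B(e/25)^m+Be^{-n/4}\le4Be^{-2m}\le Be^{-m}.$$
The negative side is identical. This proves (9) for $j$. ∎

### A.5 PROOF OF LEMMA 5

Let $S'$ be an independent copy of $S$. Define
$$q=\min(S',r),\qquad w=\mathbb I\{S'\ge1\}\,q^2/S',\qquad\bar v=\mathbb E[wq].$$
Since $\mathbb E[Z^2\mathbb I\{|Z|\le r\}\mid S]\le\min(S^2,r^3/S)$, we have $V(r)\le2+\bar v$. Since $w\le q$, we have $\mathbb Ew\le\sqrt{\bar v}$.

Given $S'$, let $X$ be uniform on $[0,q]$, independently of $(U,S,G)$. The hypothesis gives
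$$\mathbb E[w\,g(X+U+SG)]=\mathbb E[wH_g(X)]\ge\bar v/2-\sqrt{\bar v}.\tag{11}$$
We bound the left side in two parts. Write $\|g\|_s^2=\mathbb Eg(sG)^2$, so that $\mathbb E\|g\|_S^2=\|g\|^2$. When $w\ne0$, we have $|X+U|\le2S'$.

On $\{S\ge S'/2\}$, (12) bounds the conditional mean of $|g(X+U+SG)|$ by $e^8\|g\|_S$. This part contributes at most $e^8\,\mathbb Ew\cdot\mathbb E\|g\|_S\le e^8\sqrt{\bar v}\,\|g\|$.

On $\{S<S'/2\}$, apply (13) to $X+U$ with $t=2S'$ and $\bar s=S'/2$. The conditional density of $X+U+SG$ is at most
$$q^{-1}e^{8-y^2/S'^2}\le C(S'/q)\,p_{S'}(y).$$
By two applications of Cauchy–Schwarz, this part contributes at most
$$C\,\mathbb E\big[w\sqrt{S'/q}\,\|g\|_{S'}\big]\le C\big(\mathbb E[w^2S'/q]\big)^{1/2}\|g\|=C\sqrt{\bar v}\,\|g\| .$$
These constants are absolute. With (11), we get $\sqrt{\bar v}\le2+C\|g\|$, which proves the lemma. ∎

## B OMITTED DETAILS IN SECTION 4

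The Laplace, logistic, Student and symmetric stable laws are classical Gaussian scale mixtures (Andrews & Mallows, 1974; West, 1987). The class is closed under independent sums and under multiplication by an independent positive variable. It therefore contains Cauchy plus Gaussian, and the Linnik law, which is that of an exponential variable times a Cauchy variable.

- For the Laplace and Linnik laws, $\omega_n$ grows exponentially. So $\rho_n$ and $W$ are bounded.
- For the Student and logistic laws, $\ln(1/\phi(\omega))\asymp\omega$ at infinity. So $\rho_n\asymp1$, $N\asymp L$ and $W\asymp\ln L$.
- For a stable law of index $\gamma$, $\omega_n\asymp n^{1/\gamma}$. If $\gamma<1$, then $\rho_n$ and $W$ are bounded. If $1<\gamma\le2$, then $\rho_n\asymp n^{1-1/\gamma}$ is almost increasing, $N\asymp d$ and $W\asymp d^{1-1/\gamma}$.
- For Cauchy plus Gaussian, $\omega_n\asymp\sqrt n$, as for the Gaussian.

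Finally, suppose $p(y)\asymp|y|^{-1-\nu}$ at infinity. For large $r$, $V(r)$ has order $r^{2-\nu}$ if $\nu<2$, order $\ln r$ if $\nu=2$, and order $1$ if $\nu>2$. This gives the last column of the table.

## C AUXILIARY LEMMAS

**Lemma 6** (Lagrange Extrapolation). *Let $I\subseteq I'$ be intervals of lengths $l$ and $l'$. Let $x_1,\dots,x_m\in I$ have spacing $l/m$, with Lagrange basis $\mathcal L_i$. For $x\in I'$ and real $F\in C^m(I')$,*
$$\sum_i|\mathcal L_i(x)|\le\Big(\frac{2el'}l\Big)^m,\qquad\Big|F(x)-\sum_i\mathcal L_i(x)F(x_i)\Big|\le\frac{l'^m}{m!}\sup_{I'}|F^{(m)}| .$$

*Proof.* We have $|\mathcal L_i(x)|\le(ml'/l)^{m-1}/((i-1)!\,(m-i)!)$. These bounds sum to $(2l'/l)^{m-1}m^m/m!$, and $m^m/m!\le e^m$. The second inequality is the usual interpolation remainder. ∎

We also use two Gaussian estimates. Cauchy–Schwarz applied to the likelihood ratio gives
$$\mathbb E|g(x+sG)|\le\|g\|_s\,e^{x^2/(2s^2)},\qquad\text{where }\|g\|_s^2=\mathbb Eg(sG)^2.\tag{12}$$
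Next, let $X$ be independent of $G$, with $|X|\le t$ and density at most $1/q$. For $s\le\bar s$, the density of $X+sG$ at $y$ is at most
$$\frac1q\,\mathbb P(s|G|\ge|y|-t)\le\frac1q\exp\Big(\frac{t^2}{2\bar s^2}-\frac{y^2}{4\bar s^2}\Big).\tag{13}$$
This uses $\mathbb P(|G|\ge u)\le e^{-u^2/2}$ for $u\ge0$, and $(|y|-t)_+^2\ge y^2/2-t^2$.

**Lemma 7** (Growth on the Real Line). *With $A_s(x)=\mathbb E|g(x+U+sG)|$, we have $(\mathbb EA_S(x)^2)^{1/2}\le C\|g\|e^{Cx^2}$ for all real $x$.*

*Proof.* Choose $s_0>0$ with $\mathbb P(S\ge2s_0)>0$. Then $p(y)\ge ce^{-y^2/(8s_0^2)}$. Put $t=|x|+\frac12$.

For $s\ge s_0$, (12) gives $A_s(x)^2\le\|g\|_s^2e^{t^2/s_0^2}$.

For $s<s_0$, (13) bounds the density of $x+U+sG$ by $Ce^{t^2/(2s_0^2)}p$. Hence $A_s(x)^2\le Ce^{t^2/(2s_0^2)}\|g\|^2$.

Averaging over $S$ and using $\mathbb E\|g\|_S^2=\|g\|^2$ completes the proof. ∎
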